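# The Exact Linear Rate of Deep Centralization for the Circumcentered Reflection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case Q-linear rate of the extended centralized circumcentered reflection method (ecCRM) of Barros for two closed convex sets that satisfy a local error bound with constant $\omega<1/\sqrt2$. The result covers every constant or vanishing step size and every kernel made of a fixed number $m$ of alternating projections. For vanishing step sizes the rate is
$$\Big(1+\frac{(m+1)^{m+1}}{m^m}\,\frac{\sin^2\theta}{\cos^{2m+2}\theta}\Big)^{-1/2},\qquad \theta=2\arcsin\omega .$$
For odd $m$, a half-space and a polyhedral cone in $\mathbb R^3$ attain this value at every iteration, whatever the step sizes. In terms of the worst-case Q-linear rate, the whole range of step sizes is worth exactly one projection. At fixed depth, the worst-case speedup per projection over alternating projections is less than $\mathrm e$. As $\omega\to0$, it tends to $\mathrm e$ at the best depth, which is about $1.02/\omega$.

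**Keywords** Convex feasibility · Circumcenter methods · Error bounds · Worst-case rates

**Mathematics Subject Classification (2020)** 65K05 · 65B99 · 90C25

## 1 Introduction

Given closed convex sets $X,Y\subset\mathbb R^n$ that intersect, we consider the problem
$$\text{find } z\in X\cap Y. \tag{1.1}$$
The centralized circumcentered reflection method (cCRM) [5] solves (1.1) by following alternating projections with a circumcenter step. Barros [2] extended it to ecCRM by freeing two ingredients, a kernel $T$ and a step size $\alpha$. Under an error bound with constant $\omega$, and with $\beta=\sqrt{1-\omega^2}$, the analysis in [2] bounds the Q-linear constant of the distances to $X\cap Y$ by $\beta^m(\alpha+(1-\alpha)\beta)$ when $T$ consists of $m$ alternating projections. For the iterates it gives $(1+\omega^2/4)^{-1/2}$. These bounds suggest that deeper kernels and smaller steps help, but being upper bounds, they cannot say by how much.

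Later work treats quadratic convergence for smooth boundaries [7] and relaxed variants [9]. For the uncentralized method, an improved bound is known when one set is affine [1]. On two subspaces with Friedrichs angle $\theta$, its sharp worst-case constant is $\cos^2\theta/(2-\cos^2\theta)$ [6], see also [3]. We know of no sharp linear rate for cCRM or ecCRM on general convex sets.

In this work we find that rate. We define an explicit constant $\rho_m(\alpha)$ (Section 2) and prove that it bounds the Q-linear constant of both the distances and the iterates (Section 3). We then show that it cannot be lowered, for any $m$, $\alpha$ and $\omega<1/\sqrt2$ (Section 4). For cCRM itself, the bounds $1-1.25\,\omega^2$ for the distances and $1-0.125\,\omega^2$ for the iterates both become approximately $1-11.87\,\omega^2$, up to $o(\omega^2)$. Section 5 draws the consequences for the choice of depth and step size.

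The exact statement concerns Q-linear rates, as in [2, Theorem 4.4]. We also obtain the exact R-linear rate for odd depth and vanishing steps. In the other cases we only bracket the R-linear rate (Remark 4.4).

### 1.1 Preliminaries

We write $P_C$ for the projection onto a nonempty closed convex set $C$. It is characterized by $\langle z-P_Cz,\,x-P_Cz\rangle\le0$ for all $x\in C$, which gives
$$\|z-x\|^2\ge\|z-P_Cz\|^2+\|P_Cz-x\|^2\qquad\forall x\in C. \tag{1.2}$$
The polar of a cone $C$ is denoted by $C^\circ$. As in [2], set
$$S:=X\cap Y\neq\varnothing,\qquad \mathfrak d(z):=\operatorname{dist}(z,S),\qquad \delta(z):=\max\{\operatorname{dist}(z,X),\operatorname{dist}(z,Y)\}.$$

**Definition 1.1 (Error bound).** The error bound holds at $\bar z\in S$ with constant $\omega$ if, for some ball $V$ centered at $\bar z$,
$$\omega\,\mathfrak d(z)\le\delta(z)\qquad\forall z\in V. \tag{EB}$$

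Throughout, $0<\omega<1/\sqrt2$; larger values are covered by Remark 3.4. We put
$$\theta:=2\arcsin\omega\in(0,\pi/2),\qquad \gamma:=\cos\theta=1-2\omega^2 .$$

The next lemma translates (EB) into an angle. For related descriptions of the error bound, see [10].

**Lemma 1.2 (Error bound and angles).**

(i) Assume (EB). For all $x\in X\cap V$ and $q\in Y\cap V$ there is $s\in S$ with $\langle x-s,q-s\rangle\le\gamma\|x-s\|\|q-s\|$.

(ii) If $X,Y$ are cones and $\langle x,q\rangle\le\gamma\|x\|\|q\|$ for all $x\in X$, $q\in Y$, then $S=\{0\}$ and (EB) holds on $\mathbb R^n$.

*Proof.* (i) We may assume $x,q\notin S$. Let $p_t=(1-t)x+tq$ and $s_t=P_Sp_t$. By continuity, there is $t\in(0,1)$ such that $u=(1-t)(x-s_t)$ and $v=t(q-s_t)$ have the same length. Let $s=s_t$, and let $\psi$ be the angle between $u$ and $v$. If $\psi=\pi$, we are done.

Otherwise, the point $p=s+(u+v)/2=(s+p_t)/2$ lies in $V$, differs from $s$, and satisfies $P_Sp=s$. Its distance to each of the segments $[s,s+u]\subset X$ and $[s,s+v]\subset Y$ is $\|p-s\|\sin(\psi/2)$. So (EB) gives $\sin(\psi/2)\ge\omega$, that is, $\psi\ge\theta$.

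(ii) Clearly $S=\{0\}$. If $\delta(z)<\omega\|z\|$, then $P_Xz$ and $P_Yz$ are nonzero and each makes an angle less than $\theta/2$ with $z$. This contradicts the hypothesis. ∎

The following fact rests on the directional asymptotics of Bauschke, Krishan Lal and Wang [4]. We include the short argument.

**Proposition 1.3.** Let $(z_k)\subset\mathbb R^n\setminus S$ be Fejér monotone with respect to $S$ and converge to $\bar z\in S$. Then $\mathfrak d(z_k)/\|z_k-\bar z\|\to1$.

*Proof.* For $s\in S$ we have $\|\bar z-s\|\le\|z_k-s\|$, so $2\langle z_k-\bar z,s-\bar z\rangle\le\|z_k-\bar z\|^2$. Hence every cluster point $v$ of $(z_k-\bar z)/\|z_k-\bar z\|$ satisfies $\langle v,s-\bar z\rangle\le0$ for all $s\in S$. It follows that $\langle v,z_k-\bar z\rangle\le\mathfrak d(z_k)\le\|z_k-\bar z\|$. So every subsequence has a further subsequence along which the ratio tends to $1$. ∎

## 2 The ecCRM Algorithm and Its Rate Function

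**Definition 2.1 (ecCRM [2]).** An operator $J$ is *quasi-nonexpansive* if $\|Jz-s\|\le\|z-s\|$ for all $z\in\mathbb R^n$ and $s\in S$. An *admissible kernel* is a quasi-nonexpansive operator $T$ with values in $Y$. Given $\alpha\in(0,1)$ and $z\in\mathbb R^n$, put
$$y=Tz,\qquad x=P_Xy,\qquad w=\alpha y+(1-\alpha)x,\qquad q=P_Yw. \tag{2.1}$$
Then $P_Xw=x$. The point $\mathscr C^\alpha z$ is the circumcenter of $w$, $2x-w$ and $2q-w$, that is, the point of their affine hull equidistant from all three. The method iterates $z_{k+1}=\mathscr C^{\alpha_k}z_k$.

By [2, Theorem 3.3], for any admissible $T$ and any $(\alpha_k)\subset(0,1)$, the iterates are Fejér monotone with respect to $S$ and converge to a point of $S$.

**Definition 2.2 (Depth).** Let $T_m$ be the product of $m$ alternating projections ending with $P_Y$:
$$T_1=P_Y,\qquad T_2=P_YP_X,\qquad T_3=P_YP_XP_Y,\ \dots$$
A kernel has *depth $m$* if it equals $T_mJ$ with $J$ quasi-nonexpansive.

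Every admissible kernel has depth $1$, because $T=P_YT$. The method cCRM is the case $T=T_2$, $\alpha=1/2$. An iteration with $T_m$ costs $m+2$ projections.

For $r\in[0,1)$, $h>0$ and $a,b\ge0$, define
$$\Gamma_r(h;a,b):=\frac{h+rab}{\sqrt{(h+a^2)(h+b^2)}},\qquad Q_r:=\{(a,b)\in\mathbb R^2_+\setminus\{0\}:\ rb\le a,\ ra\le b\}.$$
Thus $\Gamma_r$ is the cosine of the angle between $c+at$ and $c+bt'$, when $\|c\|^2=h$ and $t,t'$ are unit vectors orthogonal to $c$ with $\langle t,t'\rangle=r$.

**Lemma 2.3.** Let $(a,b)\in Q_r$.

(i) If $a'\ge a$ and $b'\ge b$, then $\Gamma_r(h;a',b')\le\Gamma_r(h;a,b)$.

(ii) As $h$ runs over $(0,\infty)$, $\Gamma_r(h;a,b)$ increases strictly from $r$ to $1$.

*Proof.* We have
$$\partial_a\log\Gamma_r=\frac{h(rb-a)}{(h+rab)(h+a^2)}, \tag{2.2}$$
and symmetrically in $b$. Both derivatives are nonpositive on the convex set $Q_r$, which proves (i) when $(a',b')\in Q_r$. Otherwise, say $a'<rb'$. Raising $a'$ to $rb'$ increases $\Gamma_r$ and leads back to the first case.

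By homogeneity, $2h\,\partial_h\Gamma_r=-a\,\partial_a\Gamma_r-b\,\partial_b\Gamma_r$. This is positive, because $a(a-rb)$ and $b(b-ra)$ are nonnegative with positive sum. The limits are immediate. ∎

**Definition 2.4 (Rate function).** For $\alpha\in[0,1]$ and $r\in[0,\gamma]$, let $b=b_\alpha(r):=\alpha+(1-\alpha)r^2$. Let $h_\alpha(r)$ be the larger root of the quadratic equation
$$(h+r^2b)^2=\gamma^2(h+r^2)(h+b^2). \tag{2.3}$$
With the convention $0^0=1$, set
$$\Lambda_m(\alpha):=\max_{0\le r\le\gamma}r^{2m-2}h_\alpha(r),\qquad \rho_m(\alpha):=\sqrt{\frac{\Lambda_m(\alpha)}{1+\Lambda_m(\alpha)}}.$$

The product of the roots of (2.3) is nonpositive, so $h_\alpha(r)$ is nonnegative and continuous in $(\alpha,r,\gamma)$. If $r<\gamma$ and $(r,\alpha)\ne(0,0)$, then $(r,b)\in Q_r$, and $h_\alpha(r)$ is the unique positive solution of $\Gamma_r(h;r,b)=\gamma$. Also, $h_\alpha(\gamma)=0$.

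**Proposition 2.5.** Let $K_m:=(m+1)^{m+1}/m^m$.

(i) We have $\rho_m(0)=\big(1+K_m(1-\gamma^2)\gamma^{-2m-2}\big)^{-1/2}$.

(ii) The function $\rho_m$ is continuous and strictly increasing on $[0,1]$. Moreover, $\rho_1(1)=\gamma$ and $\rho_{m+1}(1)=\rho_m(0)$.

(iii) As $\omega\to0$, we have $\rho_m(\alpha)=1-2K_m(\alpha)\,\omega^2+o(\omega^2)$, where
$$K_m(\alpha)^{-1}:=\max_{0\le t\le1}t^{m-1}(1-t)\big(\alpha^2+(1-\alpha^2)t\big).$$

*Proof.* Solving (2.3) gives $h_1(r)=(\gamma^2-r^2)/(1-\gamma^2)$ and $h_0(r)=r^2h_1(r)$. This yields the two identities in (ii). The maximum defining $\Lambda_m(0)$ is attained at $r^2=m\gamma^2/(m+1)$, which gives (i). For $r<\gamma$, the root $h_\alpha(r)$ increases strictly with $\alpha$, by Lemma 2.3(ii) and the analogue of (2.2) for $b$. This completes (ii).

For (iii), note that $U=(1-\gamma^2)h_\alpha(r)$ is the larger root of
$$U^2-\big(\gamma^2(r^2+b^2)-2r^2b\big)U-(1-\gamma^2)r^2b^2(\gamma^2-r^2)=0 .$$
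As $\gamma\to1$, it tends uniformly in $r$ to $r^2+b^2-2r^2b=(1-r^2)(\alpha^2+(1-\alpha^2)r^2)$. Finally, $1-\gamma^2\sim4\omega^2$. ∎

The number $K_m=K_m(0)$ also appears in the tight residual bound of Gu and Yang [8] for the proximal point method.

## 3 Convergence Rate of ecCRM

Fix $\alpha\in(0,1)$, a kernel $T=T_mJ$ and a point $z$. Let $p_1,\dots,p_m=y$ be the successive projections that $T_m$ computes from $Jz$, and let $p_{m+1}=x$. With the notation (2.1), put
$$c=\mathscr C^\alpha z,\qquad a=\|x-c\|,\qquad b=\|q-c\|.$$
If $y\in S$, then $c=y$. Otherwise $c\ne y$, and after a dilation we may assume $\|y-c\|=1$.

The next lemma shows that a single number $r$ controls both the circumcenter step and all the projections before it. Its proof uses the log-convexity of the step lengths of alternating projections [11, Lemma 5.1], which we extend to the centralized point.

**Lemma 3.1 (Geometry of one step).** Let $y\notin S$ and $\|y-c\|=1$. There is $r\in[0,1)$, positive if $m\ge2$, such that for all $s\in S$:

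(i) $\langle x-c,q-c\rangle=rab$, $(a,b)\in Q_r$, $a\le r$ and $b\le b_\alpha(r)$;

(ii) $\langle s-c,x-c\rangle\le0$ and $\langle s-c,q-c\rangle\le0$;

(iii) $\|z-s\|^2\ge\|c-s\|^2+r^{2-2m}$.

*Proof.* Put $d_j=\|p_j-p_{j+1}\|$, $d=d_m$ and $\ell=\|w-q\|$. All $d_j$ are positive, since $y\notin S$.

Suppose $m\ge2$. The characterization of $x=P_Xy$ gives $\langle p_{m-1}-y,x-y\rangle\ge d^2$. That of $y=P_Yp_{m-1}$ gives $\langle p_{m-1}-y,q-y\rangle\le0$. Hence
$$(1-\alpha)d^2\le\langle p_{m-1}-y,w-y\rangle\le\langle p_{m-1}-y,w-q\rangle\le d_{m-1}\ell. \tag{3.1}$$
The same computation with $\alpha=0$, applied to $p_{j-1},\dots,p_{j+2}$, gives
$$d_j^2\le d_{j-1}d_{j+1}\qquad(2\le j\le m-1). \tag{3.2}$$

If $\ell=0$, then $m=1$ by (3.1). In that case $c=x$, $a=0$ and $b=\alpha$, and all claims hold with $r=0$.

Now let $\ell>0$. Define the unit normals $n_X=(y-x)/d$ and $n_Y=(w-q)/\ell$, and put $r=-\langle n_X,n_Y\rangle$. The inequality $\langle y-q,n_Y\rangle\le0$ reads
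$$\ell\le(1-\alpha)dr, \tag{3.3}$$
so $r>0$. The half-spaces $\langle\cdot-x,n_X\rangle\le0$ and $\langle\cdot-q,n_Y\rangle\le0$ both contain $S$ and both exclude $w$, so $r<1$. The circumcenter $c$ is the point of $w+\operatorname{span}\{n_X,n_Y\}$ on both boundary hyperplanes.

Put $\sigma=\sqrt{1-r^2}$ and
$$t_X=(n_Y+rn_X)/\sigma,\qquad t_Y=(n_X+rn_Y)/\sigma .$$
These are unit vectors with $t_X\perp n_X$, $t_Y\perp n_Y$ and $\langle t_X,t_Y\rangle=r$. Pairing $q-x=\alpha d\,n_X-\ell\,n_Y$ with the two normals shows that $x=c+at_X$ and $q=c+bt_Y$, where
$$a=(\alpha dr+\ell)/\sigma,\qquad b=(\alpha d+\ell r)/\sigma .$$
Since $t_X$ and $t_Y$ are nonnegative combinations of the normals, (ii) follows. Moreover, $a-rb=\ell\sigma$ and $b-ra=\alpha d\sigma$, so $(a,b)\in Q_r$.

By (3.3), $a\sigma\le dr$. Together with $a^2+d^2=\|y-c\|^2=1$, this gives $a\le r$ and $d\ge\sigma$. By the Cauchy–Schwarz inequality,
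$$b=(1-\alpha)ra+\alpha(ra+\sigma d)\le(1-\alpha)r^2+\alpha .$$
This proves (i).

Finally, (3.1)–(3.3) give $d_j\le rd_{j-1}$ for $2\le j\le m$, so $d_{m-i}\ge\sigma r^{-i}$. By (1.2) and (ii),
$$\|z-s\|^2-\|c-s\|^2\ \ge\ \sum_{j=1}^m d_j^2+a^2\ \ge\ 1+\sigma^2\sum_{i=1}^{m-1}r^{-2i}\ =\ r^{2-2m}.\qquad∎$$

**Lemma 3.2 (Single-step rate).** Assume (EB), and let $T$ have depth $m$. For all $z\in V$ and $\alpha\in(0,1)$,
$$\mathfrak d(\mathscr C^\alpha z)\le\rho_m(\alpha)\,\mathfrak d(z).$$

*Proof.* We may assume $c\notin S$ and $\|y-c\|=1$. Quasi-nonexpansiveness keeps $x$ and $q$ in $V$. Take the point $s\in S$ given by Lemma 1.2(i), and put
$$h=\|c-s\|^2>0,\qquad u=\langle c-s,x-c\rangle,\qquad v=\langle c-s,q-c\rangle .$$
By Lemma 3.1, $u,v\ge0$ and $h+rab\le\min\{h+a^2,h+b^2\}$. Since $\|x-s\|^2=h+a^2+2u$ and $\|q-s\|^2=h+b^2+2v$, the inequality of arithmetic and geometric means gives
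$$\begin{aligned}\langle x-s,q-s\rangle&=h+rab+u+v\\&\ge(h+rab)\Big(1+\frac u{h+a^2}+\frac v{h+b^2}\Big)\ \ge\ \Gamma_r(h;a,b)\,\|x-s\|\|q-s\|.\end{aligned}$$
Lemma 2.3(i) now yields $\gamma\ge\Gamma_r(h;a,b)\ge\Gamma_r(h;r,b_\alpha(r))$. By Lemma 2.3(ii), $r<\gamma$ and $h\le h_\alpha(r)$. Applying Lemma 3.1(iii) at the point $P_Sz$, we obtain
$$\mathfrak d(c)^2\le h_\alpha(r)\le\Lambda_m(\alpha)\,r^{2-2m}\le\Lambda_m(\alpha)\big(\mathfrak d(z)^2-\mathfrak d(c)^2\big).$$
Rearranging proves the claim. ∎

We can now state the upper bound.

**Theorem 3.3 (Linear convergence of ecCRM).** Let $T$ have depth $m$, let $(\alpha_k)\subset(0,1)$, and put $\bar\alpha=\limsup_k\alpha_k$. Assume that (EB) holds at the limit $\bar z$ of the ecCRM iterates. Then either $z_k\in S$ for some $k$, or
$$\limsup_{k\to\infty}\frac{\|z_{k+1}-\bar z\|}{\|z_k-\bar z\|}=\limsup_{k\to\infty}\frac{\mathfrak d(z_{k+1})}{\mathfrak d(z_k)}\le\rho_m(\bar\alpha).$$

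*Proof.* The equality follows from Proposition 1.3. The inequality follows from Lemma 3.2 and Proposition 2.5(ii). ∎

**Remark 3.4.** If (EB) holds with a constant $\omega\ge1/\sqrt2$, then Lemma 3.2 applies with every smaller constant. Since $\rho_m(\alpha)\le\gamma$, letting $\gamma\to0$ shows that $\mathscr C^\alpha z\in S$ for all $z\in V$.

**Remark 3.5 (The baseline).** Assume (EB), and let $y\in(Y\cap V)\setminus S$ and $x=P_Xy\notin S$. Lemma 1.2(i) gives a triangle $xsy$ with angle at least $\theta$ at $s$, and its angle at $x$ is at least $\pi/2$. So $\mathfrak d(x)\le\|y-x\|\cot\theta$, and (1.2) gives $\mathfrak d(x)\le\gamma\,\mathfrak d(y)$. Equality holds for two lines at angle $\theta$. Thus the worst-case rate of alternating projections is $\gamma$ per projection.

## 4 Sharpness of the Rate

Let $A$ be the set onto which $T_m$ projects first, and let $B$ be the other set. Thus $A=Y$ for odd $m$, and $A=X$ for even $m$. Both examples below are assembled from the following step.

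**Lemma 4.1 (Wedge step).** Let $o\in\mathbb R^n$, $R>0$ and $\alpha\in(0,1)$. Let $t_X,t_Y$ be unit vectors with $r=\langle t_X,t_Y\rangle\in(0,1)$, and put $n_X=t_Y-rt_X$ and $n_Y=t_X-rt_Y$. Suppose that
$$o+[r^mR,\,R]\,t_X\ \subset\ X\ \subset\ \{p:\langle p-o,n_X\rangle\le0\},$$
$$o+[r^{m-1}b_\alpha(r)R,\,R]\,t_Y\ \subset\ Y\ \subset\ \{p:\langle p-o,n_Y\rangle\le0\}.$$
Then the ecCRM operator with kernel $T_m$ maps $o+Rt_A$ to $o$.

*Proof.* The vector $n_X$ is an outer normal to $X$ along the first segment, and $n_Y$ is an outer normal to $Y$ along the second. The first projection fixes $o+Rt_A$. Each later one passes to the other segment and multiplies the coefficient by $r$. So
$$y=o+r^{m-1}Rt_Y,\qquad x=o+r^mRt_X,\qquad q=o+r^{m-1}b_\alpha(r)Rt_Y .$$
The vectors $w-x$ and $w-q$ are positive multiples of $n_X$ and $n_Y$. The point $o$ lies in $w+\operatorname{span}\{n_X,n_Y\}$ and on both hyperplanes, so it is the circumcenter. ∎

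In the first example, one wedge step and its mirror image alternate forever. A related zigzag, for a line and a plane, appears in [12].

**Theorem 4.2 (No step size rule beats $\rho_m(0)$ at odd depth).** Let $m$ be odd and $\omega\in(0,1/\sqrt2)$. There are a polyhedral cone $X$, a half-space $Y$ and a point $z_0\neq0$ in $\mathbb R^3$ with the following properties. The interior of $S$ is nonempty, (EB) holds on $\mathbb R^3$, and for every $(\alpha_k)\subset(0,1)$ the ecCRM iterates with kernel $T_m$ satisfy
$$\|z_k\|=\rho_m(0)^k\,\|z_0\|\qquad\forall k\ge0 .$$
If $m\ge3$, the kernel $T_{m-1}$ produces the same iterates.

*Proof.* Put $\xi=\sin^2\theta$, $r^2=m\gamma^2/(m+1)$, $\sigma=\sqrt{1-r^2}$ and $h=h_0(r)$. Define acute angles $\Phi,\Psi$ by $\tan\Phi=r^{1-m}/\sqrt h$ and $\tan\Psi=r^2/\sqrt h$. Then
$$\cos\Phi=\rho_m(0),\qquad\tan^2\Phi=\frac{K_m\xi}{(1-\xi)^{m+1}},\qquad\tan^2\Psi=m\xi .$$
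We claim that $\Phi\le2\Psi$. This is clear if $m\xi\ge1$. Otherwise it follows from $\tan^22\Psi=4m\xi/(1-m\xi)^2$, since $K_m\le4m$ and $(1-m\xi)^2\le(1-\xi)^{m+1}$.

*The sets.* Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. Let $c\in\mathbb R^2$ have length $\sqrt h$ and polar angle $-\Phi/2$. Let $t_Y$ be the unit vector with polar angle $\pi/2-\Phi/2$. Then $z_0=c+r^{1-m}t_Y$ has polar angle $\Phi/2$, and $q=c+r^2t_Y$ has polar angle $\Psi-\Phi/2\ge0$.

Let $g_+=(\sigma/r)t_Y$, and let $g_-$ be its mirror image in the first axis. Let $g_0$ be the point of that axis with $\langle g_0,q\rangle=\langle g_+,q\rangle$. Since $\|q\|^2=h+r^4=r^2\sigma^2\cot^2\theta$, we have
$$\langle g_0,q\rangle=\langle g_+,q\rangle=r\sigma=\|q\|\tan\theta. \tag{4.1}$$
The first coordinate of $g_\pm$ is positive, and that of $g_0$ is at least as large. With $\Delta=\operatorname{conv}\{g_0,g_+,g_-\}$, define
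$$X=\{(p,\zeta):\zeta\ge\langle g,p\rangle\ \ \forall g\in\Delta\},\qquad Y=\{(p,\zeta):\zeta\le0\}.$$
The point $(-1,0,-\varepsilon)$ is interior to $S$ for small $\varepsilon>0$.

*The orbit.* Put $t_X=rt_Y+\sigma e_3$. For $\lambda\ge r$, the point $c+\lambda t_X$ equals $(p,\langle g_+,p\rangle)$ with $p=c+\lambda rt_Y$. The polar angle of $p$ lies between that of $q$ and $\pi/2$. Hence $\langle g_-,p\rangle\le\langle g_+,p\rangle$. Also $\langle g_0,p\rangle\le\langle g_+,p\rangle$, because $g_+-g_0$ is orthogonal to $q$ and has positive second coordinate. So $c+\lambda t_X\in X$.

The vectors $n_X$ and $n_Y$ of Lemma 4.1 are positive multiples of $(g_+,-1)$ and $e_3$. That lemma, with $o=c$ and $R=r^{1-m}$, gives $z_1=c$ for every $\alpha_0$. Now $c$ is the mirror image of $\rho_m(0)z_0$. By symmetry and homogeneity, the step repeats forever. All iterates lie in $Y$, where $T_m$ and $T_{m-1}$ agree.

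*The error bound.* Let $\eta\in S^\circ=X^\circ+Y^\circ$. Write $\eta=\eta_1+\eta_2$ with $\eta_1\in X^\circ$ and $\eta_2\in Y^\circ=\mathbb R_+e_3$, taking $\|\eta_2\|$ minimal.

Suppose both terms are nonzero. Then $\eta_1$ is a positive multiple of $(g,-1)$ with $g\in\Delta$, and minimality forces $(1+\varepsilon)g\notin\Delta$ for small $\varepsilon>0$. So $g\in[g_0,g_+]\cup[g_0,g_-]$, and (4.1) with its mirror image gives $\|g\|\ge\tan\theta$.

Thus $\langle\eta_1,\eta_2\rangle\ge-\gamma\|\eta_1\|\|\eta_2\|$ in all cases, which implies $\|\eta\|\ge\omega(\|\eta_1\|+\|\eta_2\|)$. Taking $\eta=z-P_Sz$, we obtain
$$\mathfrak d(z)^2=\langle\eta,z\rangle\le\|\eta_1\|\operatorname{dist}(z,X)+\|\eta_2\|\operatorname{dist}(z,Y)\le\mathfrak d(z)\,\delta(z)/\omega .\qquad∎$$

In this example $S$ has interior points and $\partial Y$ is a plane. Hence the superlinear results [2, Theorems 4.9 and 4.10] fail if the smoothness of $\partial X$ alone is dropped, for every kernel $T_m$ and all step sizes.

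For general $m$ and $\alpha$, the worst wedge step ends outside both sets, so it cannot be repeated at once. We therefore couple three copies of the wedge weakly. A second step then carries the iterate to the worst starting direction of the next copy.

**Theorem 4.3 (Sharpness for all parameters).** Let $m\ge1$, $\omega\in(0,1/\sqrt2)$, $\alpha\in[0,1)$ and $0<\rho<\rho_m(\alpha)$. There are polyhedral cones $X,Y\subset\mathbb R^9$ and a point $z_0$ with the following properties. We have $S=\{0\}$, (EB) holds on $\mathbb R^9$, and for every $(\alpha_k)\subset(0,1)$ with $\alpha_k\ge\alpha$, the ecCRM iterates with kernel $T_m$ satisfy
$$\|z_{2k+1}\|\ge\rho\,\|z_{2k}\|>0\qquad\forall k\ge0 .$$

*Proof.* By continuity, we can choose $0<r<\gamma'<\gamma$ such that $h/(h+r^{2-2m})\ge\rho^2$, where $h=h_\alpha(r)$ is computed with $\gamma'$ in place of $\gamma$.

*Step 1: one copy.* In $\mathbb R^3$, take $c$ with $\|c\|^2=h$ and unit vectors $t_X,t_Y\perp c$ with $\langle t_X,t_Y\rangle=r$. Put $\lambda_X=r$ and $\lambda_Y=b_\alpha(r)$. For an index $C\in\{X,Y\}$, with $C'$ the other index, define
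$$v_C=\frac{c+\lambda_Ct_C}{\|c+\lambda_Ct_C\|},\quad \tau_C=c-\langle c,v_C\rangle v_C,\quad n_C=t_{C'}-rt_C,\quad n'_C=v_{C'}-\gamma'v_C .$$
Then $\langle v_X,v_Y\rangle=\gamma'$, and $v_C,\tau_C,n_C$ is an orthogonal basis. The vector $\tau_C$ is a positive multiple of $\lambda_Cc-ht_C$. Since $\lambda_C\ge r\lambda_{C'}$, it follows that
$$n'_C=\kappa_C\tau_C+\kappa'_Cn_C\qquad\text{with }\kappa_C\ge0,\ \kappa'_C>0. \tag{4.2}$$
Let $\nu$ be the unit vector orthogonal to $v_X$ and $v_Y$ with $\langle\nu,c\rangle>0$. By (4.2),
$$\langle\nu,\tau_C\rangle=\langle\nu,c\rangle>0,\qquad\langle\nu,n'_C\rangle=0,\qquad\langle\nu,n_C\rangle\le0. \tag{4.3}$$

Let $R=r^{1-m}$, which exceeds $\lambda_A$. Let $u$ be the unit vector along $c+Rt_A$, and put $u^\perp=Rc-ht_A$. Then $u^\perp$ is orthogonal to $u$ and $n_A$, and
$$\langle\tau_A,u\rangle<0,\qquad\langle\tau_B,t_B\rangle<0,\qquad\langle u^\perp,\tau_A\rangle>0 .$$
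By Lemma 2.3(i), the cones $A_0=\operatorname{cone}\{v_A,u\}$ and $B_0=\operatorname{cone}\{v_B,t_B\}$ satisfy
$$\langle p,p'\rangle\le\gamma'\|p\|\|p'\|\qquad\forall p\in A_0,\ p'\in B_0. \tag{4.4}$$

*Step 2: the coupling.* Put $\lambda=\langle c,v_A\rangle$ and $M=\langle\nu,c\rangle/(\lambda\gamma'^{\,m+1})$. Define the bilinear form
$$G(p,p')=\langle p,\nu\rangle\langle u,p'\rangle-L_1\langle p,v_A\rangle\langle u^\perp,p'\rangle+L_2\langle p,n_A\rangle\langle n_A,p'\rangle .$$
Note that $G(p,u)=\langle p,\nu\rangle$. For $g\in\{v_A,u\}$ we have $g\perp n_A$, $\langle g,v_A\rangle>0$ and $\langle g,u\rangle>0$. So for large $L_1$ and any $L_2$,
$$G(\eta,g)=\langle\eta,\nu\rangle\langle u,g\rangle\ \ \text{if }\eta\perp v_A,\qquad G(g,n_A)=0,\qquad G(g,\tau_A)<0. \tag{4.5}$$
Fix such an $L_1$. For $g\in\{v_B,t_B\}$ and $\eta\in\{n_B,n'_B\}$ we have $\langle g,n_A\rangle>0>\langle\eta,n_A\rangle$. So we can fix $L_2$ large enough that
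$$G(\eta,g)<0,\qquad G(g,\eta)<0,\qquad G(v_B,\eta)+M\langle u,\eta\rangle<0. \tag{4.6}$$

Write $p^i$ for the copy of $p$ in the $i$th factor of $(\mathbb R^3)^3$, with $i\in\mathbb Z/3\mathbb Z$. For small $\varepsilon>0$, the rules
$$\langle p^i,p'^{\,i}\rangle=\langle p,p'\rangle,\qquad\langle p^i,p'^{\,i+1}\rangle=\varepsilon\,G(p,p')$$
define an inner product. We identify the resulting space isometrically with $\mathbb R^9$. The two sets are
$$A=\operatorname{cone}\{v_A^i,\ u^i\}_{i},\qquad B=\operatorname{cone}\{v_B^i,\ t_B^i,\ v_B^i+M\varepsilon u^{i+1}\}_{i}.$$

We have $A=A_0^3$. Every point of $B$ is a point $p'\in B_0^3$ plus a vector of norm $O(\varepsilon)\|p'\|$, because $\langle v_B,t_B\rangle>0$. By (4.4) and the Cauchy–Schwarz inequality, the cosine of any angle between $A$ and $B$ is at most $\gamma'+O(\varepsilon)$. This is below $\gamma$ for small $\varepsilon$, so Lemma 1.2(ii) gives $S=\{0\}$ and (EB).

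*Step 3: normal vectors.* Put $\mu=\varepsilon\langle\nu,c\rangle$ and $N^i=\tau_A^i-\mu u^{i+1}$. We claim that, for small $\varepsilon$,
$$n_A^i,\ n_A'^{\,i},\ N^i\in A^\circ,\qquad n_B^i,\ n_B'^{\,i}\in B^\circ. \tag{4.7}$$
For $g\in\{v_A,u\}$, equations (4.2), (4.3) and (4.5) give the following inner products.

| | $g^i$ | $g^{i+1}$ | $g^{i-1}$ |
|---|---|---|---|
| $n_A^i$ | $0$ | $\varepsilon\langle n_A,\nu\rangle\langle u,g\rangle$ | $0$ |
| $n_A'^{\,i}$ | $\kappa_A\langle\tau_A,g\rangle$ | $0$ | $\varepsilon\kappa_AG(g,\tau_A)$ |
| $N^i$ | $\langle\tau_A,g\rangle-\mu\varepsilon\langle g,\nu\rangle$ | $0$ | $\varepsilon G(g,\tau_A)+O(\varepsilon^2)$ |

All entries are nonpositive for small $\varepsilon$. In particular, the lower left entry is zero for $g=v_A$ and negative for $g=u$.

Now let $\eta\in\{n_B,n'_B\}$. By (4.2) and (4.6), $\eta^i$ has nonpositive inner product with every $v_B^j$ and $t_B^j$. Its inner products with $v_B^j+M\varepsilon u^{j+1}$, for $j=i,\ i-1,\ i+1$ respectively, are
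$$M\varepsilon^2\langle\eta,\nu\rangle,\qquad\varepsilon\big(G(v_B,\eta)+M\langle u,\eta\rangle\big),\qquad\varepsilon G(\eta,v_B)+O(\varepsilon^2).$$
These are nonpositive for small $\varepsilon$, by (4.3) and (4.6). This proves (4.7).

*Step 4: the orbit.* Start at $z_0=c^0+Rt_A^0$, a positive multiple of $u^0$. By (4.7) and $b_{\alpha_0}(r)\ge b_\alpha(r)$, Lemma 4.1 applies with $o=c^0$ and directions $t_X^0,t_Y^0$. Hence $z_1=c^0$ and
$$\|z_1\|^2/\|z_0\|^2=h/(h+R^2)\ge\rho^2 .$$

Next, $c^0=(\lambda v_A^0+\mu u^1)+N^0$. The first term lies in $A$. The second lies in $A^\circ$ and is orthogonal to the first, by the table. Thus $P_Az_1=o'+\lambda v_A^0$, where $o'=\mu u^1$.

The point $o'$ is orthogonal to $v_X^0$ and $v_Y^0$, because $G(v_C,u)=0$. The set $A$ contains $o'+\lambda'v_A^0$ for all $\lambda'\ge0$. By the choice of $M$, the set $B$ contains $o'+\lambda'v_B^0$ for all $\lambda'\ge\gamma'^{\,m+1}\lambda$. So, by (4.7), Lemma 4.1 applies again with base point $o'$, directions $v_X^0,v_Y^0$, cosine $\gamma'$ and length $\lambda$.

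Since $T_mz_1=T_mP_Az_1$, we get $z_2=\mu u^1$. By homogeneity and cyclic symmetry, the two steps repeat forever. ∎

**Remark 4.4 (What is exact).** Take the kernel $T_m$, with $\alpha_k\equiv\alpha\in(0,1)$ or with $\alpha_k\to\alpha=0$. By Theorems 3.3 and 4.3, the supremum of the Q-linear constant over all instances satisfying (EB) at the limit is exactly $\rho_m(\alpha)$. The case $m=1$ gives the best constant valid for all admissible kernels, which is the setting of [2, Theorem 4.4].

By Theorem 4.2, the worst-case R-linear constant lies in $[\rho_{m'}(0),\rho_m(\alpha)]$, where $m'$ is the odd member of $\{m,m+1\}$. It equals $\rho_m(0)$ for odd $m$ and vanishing steps. We do not determine it in the remaining cases.

## 5 Choice of Depth and Step Size

**The value of vanishing step sizes.** By Proposition 2.5(ii), the worst-case Q-linear rate improves strictly as $\alpha$ decreases. The identity $\rho_{m+1}(1)=\rho_m(0)$ measures the gain: moving $\alpha$ across its whole range has the same effect as adding one projection to the kernel. Table 1 evaluates Proposition 2.5(iii) for the three kernels named in [2].

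*Table 1. The coefficient $C$ in the rate $1-C\omega^2+o(\omega^2)$. The earlier values come from Lemma 4.3 and Remark 4.5 of [2].*

| Kernel | $\alpha=1/2$, earlier | $\alpha=1/2$, exact | $\alpha_k\to0$, earlier | $\alpha_k\to0$, exact |
|---|---|---|---|---|
| $P_Y$ | 0.75 | 6 | 1 | 8 |
| $P_YP_X$ | 1.25 | ≈ 11.87 | 1.5 | 13.5 |
| $P_YP_XP_Y$ | 1.75 | ≈ 17.43 | 2 | ≈ 18.96 |

**The value of depth.** An iteration costs $m+2$ projections. By Remark 3.5, the ratio of worst-case exponents per projection, for ecCRM with vanishing steps against alternating projections, is
$$E_m:=\frac{\log\rho_m(0)}{(m+2)\log\gamma}.$$

**Theorem 5.1 (Best fixed depth).**

(i) For all $m\ge1$ and $\omega\in(0,1/\sqrt2)$, we have $E_m\le K_m/(m+2)<\mathrm e$. Moreover, there is an instance satisfying (EB) on which ecCRM with kernel $T_m$ and arbitrary step sizes has $\|z_k-\bar z\|\ge\gamma^{\mathrm e(m+2)k}\|z_0-\bar z\|>0$ for all $k$.

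(ii) As $\omega\to0$, we have $\max_mE_m\to\mathrm e$, and every maximizing depth $m^*$ satisfies
$$m^*\omega\to\frac12\sqrt{\frac3{\mathrm e-2}}\approx1.02 .$$

*Proof.* Put $u=-2\log\gamma$, so that $u\sim4\omega^2$. By Proposition 2.5(i),
$$E_m=\frac{\log\big(1+K_m\mathrm e^{mu}(\mathrm e^u-1)\big)}{(m+2)u}.$$
We have $2m+2\le K_m<\mathrm e(m+1)$. Since $K\sinh t\le\sinh Kt$ for $K\ge1$ and $t\ge0$,
$$K_m\mathrm e^{mu}(\mathrm e^u-1)=2K_m\mathrm e^{(2m+1)u/2}\sinh(u/2)\le\mathrm e^{K_mu}-1 .$$
So $\rho_m(0)\ge\gamma^{K_m}$, which gives the bound on $E_m$. For the instance, apply Theorem 4.2 to the odd number $m'\in\{m,m+1\}$ and use $K_{m'}<\mathrm e(m+2)$. This proves (i).

For fixed $m$, we have $E_m\to K_m/(m+2)$ as $u\to0$, and this limit tends to $\mathrm e$ as $m\to\infty$. Hence $\sup_mE_m\to\mathrm e$. Next,
$$E_m\le F((m+2)u),\qquad F(t):=t^{-1}\log(1+t\mathrm e^{1+t}).$$
Here $F(t)\to1$ as $t\to\infty$. Also $F<\mathrm e$ on $(0,\infty)$, because $\mathrm e^{\mathrm et}-1\ge\mathrm et\,\mathrm e^{\mathrm et/2}>t\mathrm e^{1+t}$. So maximizers exist for small $u$ and satisfy $m^*u\to0$. By (i), they also satisfy $m^*\to\infty$.

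Whenever $m\to\infty$ and $mu\to0$, the expansion $K_m=\mathrm e\,(m+\tfrac12+O(1/m))$ gives
$$\frac{E_m}{\mathrm e}=1-(1+o(1))\Big(\frac3{2m}+\frac{\mathrm e-2}2\,mu\Big).$$
Comparing $m^*$ with the integer nearest to $\sqrt{3/((\mathrm e-2)u)}$ shows that $(m^*)^2u\to3/(\mathrm e-2)$, which proves (ii). ∎
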